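# A golden ratio barrier for subspace-stabilized sequential quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The stabilized and subspace-stabilized sequential quadratic programming (SQP) methods converge superlinearly near any noncritical multiplier of an equality-constrained problem. The second method was designed to enlarge the region where this happens. We determine the order of the worst-case convergence radius of the full-step methods in terms of a lower bound $s$ on the nonzero singular values of the constraints Jacobian at the solution. The numbers $n>l\ge3$ of variables and constraints, and the smoothness and noncriticality constants, are fixed. No stabilization matrix computed from the Jacobian, the gradient of the Lagrangian, and the norm of the constraint violation can guarantee a radius greater than $4s^\varphi$ for all small $s$, where $\varphi$ is the golden ratio. Subspace-stabilized SQP attains the order $s^\varphi$ when its rank threshold is the residual raised to the power $1/\varphi$. The published power $0.8$ gives $s^4$, and stabilized SQP gives $s^2$. A new rank test, which uses the constraint values themselves and a large enough constant, gives the order $s$, and no method can do better. Finally, for positive definite Hessians of the Lagrangian and positive semidefinite residual-based stabilization, we find the best exponent for the radius within which a weighted error is halved in $N\le(l-1)/2$ steps.

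**Keywords** sequential quadratic programming · dual stabilization · degeneracy subspace · convergence radius · rank identification · lower bound

## 1 Introduction

Wright [13] proposed stabilized SQP in order to retain superlinear convergence when Lagrange multipliers are not unique. His assumptions were weakened in [3,5], and for equality constraints it suffices that the multiplier be noncritical [7]. The primal convergence rate was recently examined in [14]. These results apply in a sufficiently small neighborhood of a solution. Farther away, the method has been observed to make many short steps [8,10].

We deal with the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are twice continuously differentiable. With $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, write

$$A=h'(x),\qquad g=\frac{\partial L}{\partial x}(x,\lambda),\qquad H=\frac{\partial^2L}{\partial x^2}(x,\lambda),\qquad \Phi=(g,h(x)).$$

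The methods in question move from $(x,\lambda)$ to $(x+\xi,\lambda+\eta)$, where

$$H\xi+A^{\mathrm T}\eta=-g,\qquad A\xi-S\eta=-h(x). \tag{2}$$

They differ in the rule for choosing the $l\times l$ matrix $S$. Stabilized SQP takes $S=\|\Phi\|I$. In the subspace-stabilized SQP of Izmailov and Uskov [9], $S$ is a multiple of an approximate projector onto the degeneracy subspace $\ker(h'(\bar x))^{\mathrm T}$. The projector comes from Gaussian elimination, stopped when the remaining rows fall below a threshold $\tau\|\Phi\|^\theta$. Local superlinear convergence is proved in [9] for every $\theta\in(0,1)$. The enlargement of the region of fast convergence is supported there by experiments with $\theta=0.8$.

This paper asks how large that region can be. Near a solution, $A$ has genuine singular values, of order at least $s$, and spurious ones, of order at most the primal error. The residual determines this error only up to a factor $1/s$. Our main point is that *the region is limited by the use of a residual norm to separate the two groups, whatever subspace is then stabilized.*

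Call a rule a *residual rule* if $S$ is a function of $A$, $g$ and $\|h(x)\|$. No symmetry, sign or continuity is required. Both methods above are of this kind, and they remain so if elimination is replaced by a singular value decomposition. For $n>l\ge3$ and $\varphi=(1+\sqrt5)/2$, we obtain the following orders of the worst-case radius defined below.

| Rule | Radius | Theorem |
|---|---|---|
| Subspace-stabilized SQP, $\theta=0.8$ | $s^4$ | 2 |
| Stabilized SQP | $s^2$ | 2 |
| Subspace-stabilized SQP, $\theta=1/\varphi$ | $s^\varphi$ | 2 |
| Any residual rule | at most $s^\varphi$ along a sequence $s\to0$ | 1 |
| Subspace-stabilized SQP with the new test | $s$, optimal among all methods | 3 |

When the Hessian of the Lagrangian is positive definite, residual rules can converge from farther away. Theorem 4 shows that positive semidefinite rules pay for this with sequences of short steps, even if they may inspect $H$.

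The closest earlier results are the local theorems of [7,9], which do not estimate their neighborhoods. Rank identification by a residual-based threshold appears in [6], and the device goes back to active-set identification [2]. Sharp radii for Newton's method at regular solutions are classical [12]. Radius estimates with numerical rank determination at isolated multiple roots are given in [4], and Newton's method with a prescribed rank is studied in [15]. We know of no earlier bounds showing what a stabilization rule cannot achieve in terms of $s$. Our lower bounds use indistinguishable instances, as is usual in complexity theory [11]. Measuring a residual by the size of a Newton correction, as our test does, is also a familiar idea [1].

All our statements concern the worst case and full steps. The bad starting points may be rare, so there is no conflict with the averaged experiments in [9].

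We now fix the setting. Norms are Euclidean or induced, and $\mathbf e_i$ are the coordinate vectors. Let $\bar x$ be a stationary point of (1) with multiplier $\bar\lambda$. Let $\bar A$ and $\bar H$ be the values of $A$ and $H$ at $(\bar x,\bar\lambda)$, let $r=\operatorname{rank}\bar A$, and let $\Pi$ be the orthogonal projector onto $\ker\bar A$. Fix $M\ge10$. For $s\in(0,1]$, the class $\mathcal F(s)$ consists of all $(f,h,\bar x,\bar\lambda)$ with these properties:

**(A1)** On the unit ball around $\bar x$, the norms of $h'$, $h''$ and $H(\cdot,\bar\lambda)$, and the Lipschitz constants of the last two, are at most $M$.

**(A2)** $\|\Pi\bar H\xi\|\ge\|\xi\|/M$ for all $\xi\in\ker\bar A$.

**(A3)** The nonzero singular values of $\bar A$ are at least $s$.

Condition (A2) is noncriticality of $\bar\lambda$ with a modulus. The subclass where $\bar H\succeq I/M$ is denoted by $\mathcal F_+(s)$.

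A run remains at a zero of $\Phi$ if it reaches one. It is *successful* if all the systems (2) it has to solve are nonsingular and $x^k\to\bar x$. The *radius* $\varrho(s)$ of a rule is the supremum of those $\rho$ for which, on every member of $\mathcal F(s)$, every run starting within distance $\rho$ of $(\bar x,\bar\lambda)$ is successful. A rule may depend on $n$, $l$ and $M$, but not on $s$. The letters $C$ and $c$ denote positive constants depending only on $n,l,M$ and the parameters of the rule.

Section 2 establishes the barrier. Section 3 computes the radii of the known methods, and Section 4 gives the new test. Short steps are the subject of Section 5, and Section 6 concludes.

## 2 A barrier for residual rules

Let $n>l\ge3$, and write $x=(y,z)\in\mathbb R^l\times\mathbb R^{n-l}$. Take $v\in\mathbb R^l$, a diagonal matrix $G$ with $\|G\|\le1$, and

$$\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_l),\qquad 1=\alpha_1\ge\dots\ge\alpha_l>0.$$

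We use two test problems, both with $f(x)=(\langle Gy,y\rangle+\|z\|^2)/2$.

The *regular* problem has $h(x)=\Lambda y+v$. Set $\bar y=-\Lambda^{-1}v$.

For the *degenerate* problem, choose $1<m<j\le l$ and $d\ge\alpha_{m+1}$. Require that $G_{ii}=1$ for $i>m$, and that

$$v=v_1\mathbf e_1+\alpha_md\,\mathbf e_m\pm d^2\mathbf e_j.$$

The constraints are

$$h_i(x)=\begin{cases}\alpha_iy_i+v_i,& i\le m,\\ (1+y_m/d)\bigl(\alpha_iy_i+v_i(1-y_m/d)\bigr),& i>m.\end{cases} \tag{3}$$

The last $l-m$ of them follow from the $m$-th. Set $\bar y=-v_1\mathbf e_1-d\,\mathbf e_m$. Direct differentiation gives $\|h''\|\le3$. It also shows that at $(\bar y,0)$ the first $m$ columns of the Jacobian are orthogonal and have norms at least $\alpha_m$, while the other columns vanish.

In both problems $\bar x=(\bar y,0)$ is the solution, $\bar\lambda=-\Lambda^{-1}G\bar y$ is a multiplier, and $\bar H=\operatorname{diag}(G,I)$ acts as the identity on $\ker\bar A$. If $\|(\bar y,\bar\lambda)\|\le1/4$, the regular problem belongs to $\mathcal F(\alpha_l)$ and the degenerate one to $\mathcal F(\alpha_m)$. When $G=I$, they belong to the corresponding classes $\mathcal F_+$.

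At $(x^0,\lambda^0)=(0,0)$ both problems have $A=(\Lambda\ \ 0)$, $g=0$, $h(x^0)=v$ and $H=\operatorname{diag}(G,I)$. The first step leads to $((y^1,0),\eta)$, where

$$Gy^1+\Lambda\eta=0,\qquad \Lambda y^1-S\eta=-v. \tag{4}$$

The following lemma turns a long dual step into a failure of convergence.

**Lemma 1** *Let $S$ be any function of $A$, $g$, $h(x)$ and $H$. Consider a test problem with $\|(\bar y,\bar\lambda)\|\le1/4$. Suppose that (4) is nonsingular, $\|\eta\|\ge1$, and $y^1\notin\{0,\bar y\}$.*

*Then the run from $(0,0)$ is unsuccessful on some problem of the same class, with the same $\bar x$, $\bar\lambda$ and $\bar A$, for which $\bar H$ is positive definite on $\ker\bar A$.*

*Proof* Put $\zeta=\eta/\|\eta\|^2$. Let $\psi$ be smooth and compactly supported, equal to $1$ near $y^1$ and to $0$ near $0$ and $\bar y$. For small $\delta>0$, modify the problem as follows.

- Where $z_1\le1$, add $-(1-\delta)\|z\|^2\zeta/2$ to $h$, and add $-2\delta\psi(y)z_1$ to $f$.
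- Where $z_1\ge3/2$, keep $h$, and replace $\|z\|^2$ in $f$ by $\|z-2\mathbf e_1\|^2$.
- Join the two pieces smoothly.

On the unit ball around $\bar x$ we now have $\|h''\|\le4$ and $\|h'\|\le6$, and the derivatives of the term containing $\psi$ are $O(\delta)$. The only change in $\bar H$ is that its $z$-block is multiplied by $1-(1-\delta)\langle\bar\lambda,\zeta\rangle\in[3/4,5/4]$. Hence the class is preserved. The data at $(0,0)$ are unchanged, and so is the first step.

At $((y^1,0),\eta)$, the $z$-columns of $A$ and the mixed blocks of $H$ vanish. The $z$-block of $H$ is $\delta I$, and the $z$-part of $g$ is $-2\delta\mathbf e_1$. Whatever $S$ is, the second step therefore gives $z=2\mathbf e_1$. At points with $z=2\mathbf e_1$ the $z$-equations decouple again and give a zero $z$-step. Thus the run either meets a singular system or stays at distance at least $2$ from $\bar x$. □

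**Proposition 1** *Let $0<b\le a\le1$ and $\Lambda=\operatorname{diag}(1,\dots,1,a,b)$. Let $S$ be the matrix chosen by a residual rule when $A=(\Lambda\ \ 0)$, $g=0$ and $\|h(x)\|=\nu>0$.*

(a) *If $|S_{ll}|\ge2b^2$ and $\nu<1/4$, then $\varrho(b)\le\nu$.*

(b) *If $|S_{ll}|<2b^2$, $\nu=3ab$ and $b\le\min\{a/2,1/16\}$, then $\varrho(a)\le4b$.*

*Proof* Take $G=\operatorname{diag}(0,\dots,0,\gamma)$. Then (4) forces $\eta_i=0$ for $i<l$. The system is nonsingular exactly when $b^2+\gamma S_{ll}\ne0$, and in that case

$$\eta_l=\frac{\gamma v_l}{b^2+\gamma S_{ll}},\qquad \gamma y^1_l=-b\eta_l. \tag{5}$$

For (a), use the regular problem with $0<\varepsilon<\min\{b^2,\nu\}$ and

$$v=(\nu^2-\varepsilon^2)^{1/2}\mathbf e_1+\varepsilon\mathbf e_l,\qquad \gamma=\frac{b^2}{\varepsilon-S_{ll}}.$$

Then $|\gamma|\le1$ and $b^2+\gamma S_{ll}=\gamma\varepsilon$. By (5), $\eta_l=1$ and $|y^1_l|\ge b>|\bar y_l|$. Since $\|(\bar y,\bar\lambda)\|\to\nu$ as $\varepsilon\to0$, Lemma 1 gives $\varrho(b)\le\nu$.

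For (b), use the degenerate problem with $m=l-1$, $d=2b$, $v_l=4b^2$ and $\gamma=1$. Since $4a^2b^2+16b^4\le\nu^2$, we can choose $v_1$ so that $\|v\|=\nu$. Then $\bar\lambda=0$ and $\|\bar y\|\le(\nu^2+4b^2)^{1/2}\le4b$. If (4) is singular, the run is unsuccessful. Otherwise (5) gives $|\eta_l|>1$ and $y^1_l\ne0=\bar y_l$, and Lemma 1 applies. □

One of the two cases always occurs when $\nu=3ab$ and $b$ is small enough. Take $b=a^\varphi$. The identity $\varphi^2=\varphi+1$ gives $ab=b^\varphi$, and the restrictions on $b$ and $\nu$ hold for $a\le1/6$. This proves our first main result.

**Theorem 1** *Let $n>l\ge3$. For every residual rule and every $a\in(0,1/6]$, the inequality*

$$\varrho(s)\le4s^\varphi$$

*holds for $s=a$ or for $s=a^\varphi$. This remains true if the class is restricted to problems satisfying the second-order sufficient condition.*

The two test problems in the proof have ranks $l$ and $l-1$ at their solutions, but present the same $A$, $g$ and $\|h(x)\|$. Hence the same barrier applies to any procedure that must find the dimension of the degeneracy subspace from these data.

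## 3 Subspace-stabilized SQP and its convergence radius

### 3.1 Estimates for one iteration

Consider a member of $\mathcal F(s)$, with any $n$ and $l$. Let $e=x-\bar x$, and let $\mu$ be the orthogonal projection of $\lambda-\bar\lambda$ onto $\operatorname{im}\bar A$. We use the weighted error

$$D=\|e\|+\|\bar A^{\mathrm T}(\lambda-\bar\lambda)\|.$$

It vanishes exactly when $x=\bar x$ and $\lambda$ is a multiplier. Also, $\|\mu\|\le D/s$ and $D\le C\|(e,\lambda-\bar\lambda)\|$. A superscript $+$ marks values at the next iterate. We work in the region

$$D\le c_0s,\qquad\|\lambda-\bar\lambda\|\le c_0, \tag{6}$$

where $c_0=c_0(n,l,M)$ is sufficiently small.

By (A1)–(A3), for any matrix $\tilde H$ with $\|\tilde H-\bar H\|\le1/(2M)$ and any $u$,

$$\|u\|\le C\bigl(\|\Pi\tilde Hu\|+\|(I-\Pi)u\|\bigr),\qquad\|(I-\Pi)u\|\le\|\bar Au\|/s. \tag{7}$$

Taking for $\tilde H$ the mean of $H(\cdot,\lambda)$ over the segment $[\bar x,x]$, we have

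$$g=\bar A^{\mathrm T}\mu+\tilde He. \tag{8}$$

Apply (7) to $e$, using $\Pi\bar A^{\mathrm T}=0$ and $\|\bar Ae\|\le\|h(x)\|+M\|e\|^2$. Since $c_0$ is small, we obtain

$$\|\Phi\|\le CD,\qquad D\le C\bigl(\|g\|+\|(I-\Pi)e\|\bigr),\qquad D\le C\bigl(\|g\|+\|h(x)\|/s\bigr). \tag{9}$$

Next we recall the elimination used in [9, Section 3]. Start with $E_0=I$. After $j$ pivot rows have been selected, let $R_j$ consist of the other rows of $E_jA$. Select an entry of $R_j$ of largest modulus as the next pivot. Subtract multiples of its row from the other rows of $R_j$ so as to clear its column. The same row operations turn $E_j$ into $E_{j+1}$.

Let $P_j$ be the orthogonal projector onto the span of the nonpivot rows of $E_j$. Given a threshold $t$, the procedure returns $P_j$ for the first $j$ with $\|R_j\|\le t$; empty matrices have norm zero. We also need the matrix $W_j$ formed by the pivot rows of $E_j$, each divided by its pivot.

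The next lemma is a version of [9, Lemma 3] with constants independent of $s$. It rests on standard properties of complete pivoting.

**Lemma 2** *In the region (6), the first $r$ elimination steps are possible, and the following hold for $j\le r$:*

(a) $\|R_j\|\ge s/2$ *if $j<r$, and* $\|R_r\|\le C\|e\|$;

(b) $\operatorname{rank}P_j=l-j$, $\operatorname{im}P_j\supset\operatorname{im}P_r$, *and* $\|P_jA\|\le\|R_j\|$;

(c) $\|A^{\mathrm T}w\|\ge s\|w\|/2$ *for all $w\in\ker P_r$;*

(d) $\|E_j^{-1}\|\le C$, $\|W_j\|\le C/s$, $\|W_jA\|\le C$, *and $W_jA$ has a right inverse of norm at most $C$.*

*Proof* The elimination multipliers have modulus at most $1$. Hence $E_j$ and $E_j^{-1}$ are bounded by $C$, and each pivot is at most twice the preceding one in modulus. The entries of $W_jA$ have modulus at most $1$, and its pivot columns form a unit triangular matrix. This gives all of (d) except the bound on $W_j$.

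Write $s_i(\cdot)$ for the $i$-th singular value. Since $\|A-\bar A\|\le M\|e\|$, we have $s_r(A)\ge s/2$ and $s_{r+1}(A)\le M\|e\|$. Subtracting $R_j$ from the nonpivot rows of $A$ leaves a matrix of rank at most $j$. Thus $\|R_j\|\ge s_{j+1}(A)\ge s/2$ for $j<r$. The first $r$ pivots therefore have modulus at least $cs$, which completes (d).

If $R_r\ne0$, make one more step, with pivot $\pi$. All pivots then have modulus at least $c|\pi|$, so

$$c\le s_{r+1}(W_{r+1}A)\le\frac{C}{|\pi|}\,s_{r+1}(A).$$

Hence $\|R_r\|\le C|\pi|\le C\|e\|$, proving (a).

The matrix $U^{\mathrm T}$ of nonpivot rows of $E_j$ contains an identity block of order $l-j$. Consequently $U^{\mathrm T}U\succeq I$, and $\|P_jA\|=\|(U^{\mathrm T}U)^{-1/2}R_j\|\le\|R_j\|$. The row operations make the ranges of the $P_j$ nested. This proves (b).

Finally, $(I-P_r)A$ is within $C\|e\|\le s/2$ of $\bar A$. Its range is therefore the whole $r$-dimensional space $\ker P_r$, and its $r$-th singular value is at least $s/2$. This gives (c). □

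**Lemma 3** *Let (6) hold with $D>0$, and let $S=\sigma P_j$, where $\sigma>0$ and $j\le r$. Put*

$$\varepsilon=\max\{D/s,\ D^2/\sigma,\ \|S-\sigma P_r\|/s^2\}.$$

*If $\varepsilon\le c$, then (2) is nonsingular, $D^+\le C\varepsilon D$, and $\|\eta\|\le C\varepsilon$.*

*Proof* Write $Q=P_r$ and $S_1=S-\sigma Q$. By Lemma 2, $QS_1=S_1Q=0$ and $\|QA\|\le CD$. Splitting $w$ into $w_1=(I-Q)w$ and $w_2=Qw$, we can write a system with the matrix of (2) as

$$Hu+A^{\mathrm T}w=\rho_1,\qquad(I-Q)Au-S_1w_1=\rho_2,\qquad QAu-\sigma w_2=\rho_3.$$

The first two equations imply

$$\|\Pi Hu\|\le\|\rho_1\|+CD\|w\|,\qquad\|\bar Au\|\le\|\rho_2\|+\varepsilon s^2\|w_1\|+CD\|u\|.$$

Using (7), then Lemma 2(c), and then the third equation, we get

$$\begin{aligned}\|u\|&\le C\bigl(\|\rho_1\|+\|\rho_2\|/s+\varepsilon s\|w_1\|+D\|w_2\|\bigr),\\ s\|w_1\|&\le C\bigl(\|\rho_1\|+\|u\|+D\|w_2\|\bigr),\\ D\|w_2\|&\le C\varepsilon\|u\|+D\|\rho_3\|/\sigma.\end{aligned}$$

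For small $\varepsilon$ these combine to

$$\|u\|+s\|w_1\|+D\|w_2\|\le C\bigl(\|\rho_1\|+\|\rho_2\|/s+D\|\rho_3\|/\sigma\bigr). \tag{10}$$

In particular, the matrix is nonsingular.

Now take $u=e+\xi$ and $w=\mu+\eta$. By (2) and (8),

$$\rho_1=(H-\tilde H)e+(A-\bar A)^{\mathrm T}\mu,\qquad\rho_2+\rho_3=Ae-h(x)-S\mu.$$

Thus $\|\rho_1\|\le CD^2/s$, $\|\rho_2\|\le CD^2+\varepsilon sD$, and $\|\rho_3\|\le CD^2+\sigma D/s$. The right-hand side of (10) is at most $C\varepsilon D$. It follows that $\|w\|\le C\varepsilon$, and hence $\|\eta\|\le C\varepsilon$. Moreover,

$$D^+=\|u\|+\|\bar A^{\mathrm T}w\|\le\|u\|+\|\rho_1-Hu\|+CD\|w\|\le C\varepsilon D.\qquad\square$$

### 3.2 Power thresholds

Fix $\tau>0$, $\beta\in[0,2)$ and $\theta\in[0,1)$, with $\beta$ and $\theta$ not both zero. Consider the rule

$$S=\|\Phi\|^\beta P_j,\qquad\text{with } P_j\text{ returned for the threshold } t=\tau\|\Phi\|^\theta. \tag{11}$$

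By convention, $\theta=0$ means $P_j=P_0=I$. Stabilized SQP is the case $(\beta,\theta)=(1,0)$. The vanishing and nonvanishing versions tested in [9] are $(1,0.8)$ and $(0,0.8)$.

**Theorem 2** *For the rule (11), put*

$$\vartheta=\max\{\theta,\beta/2\},\qquad p=\max\Bigl\{\frac1\vartheta,\ \frac{\vartheta}{1-\vartheta}\Bigr\}.$$

*Then $\varrho(s)\ge cs^p$. From the ball of radius $cs^p$, the primal-dual sequence converges, and $D_k\to0$ superlinearly. If $n>l\ge3$, then also $\varrho(s)\le Cs^p$ for all small $s$.*

*Proof* Let (6) hold with $\kappa=D/s^p$ positive and small, and put $\nu=\|\Phi\|$. By (9), $csD\le\nu\le CD$, so we may assume $\nu\le1$. The inequalities $p\vartheta\ge1$ and $p(1-\vartheta)\ge\vartheta$ give

$$\nu^\vartheta\le C\kappa^\vartheta s,\qquad D\le C\kappa^{1-\vartheta}\nu^\vartheta.$$

The second estimate and Lemma 2(a) show that the returned index satisfies $j\le r$. It also shows that $D^2/\nu^\beta\le C\kappa^{2-2\vartheta}$.

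If $\vartheta=\theta$, the first estimate gives $t<s/2$, and so $j=r$. Otherwise it gives $\nu^\beta/s^2\le C\kappa^{2\vartheta}$. In either case Lemma 3 applies with $\varepsilon\le C\kappa^\chi$, where $\chi=2\min\{\vartheta,1-\vartheta\}$. Therefore

$$\kappa^+\le C\kappa^{1+\chi},\qquad\|\eta\|\le C\kappa^\chi.$$

For a start within $cs^p$ of $(\bar x,\bar\lambda)$, induction shows that $\kappa$ is at least halved at every step. The dual steps have total length at most $C\kappa_0^\chi$, so (6) persists. The convergence assertions follow.

For the reverse bound, take the data in Proposition 1 with $b<a$. There $S_{ll}=\nu^\beta$ if $\theta=0$ or $b\le\tau\nu^\theta$, and $S_{ll}=0$ otherwise.

First let $a=1$, $b=s$ and $\nu=(s/\min\{\tau,1/2\})^{1/\vartheta}$. For small $s$ we have $S_{ll}=\nu^\beta\ge4b^2$. Proposition 1(a) yields $\varrho(s)\le Cs^{1/\vartheta}$, which settles the case $\vartheta\le1/2$.

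If $\vartheta>1/2$, let $a=s$, $b=Ks^{\vartheta/(1-\vartheta)}$ and $\nu=3ab$. Then $b/\nu^\vartheta=3^{-\vartheta}K^{1-\vartheta}$, which exceeds $\max\{\tau,1\}$ for a large constant $K$. Hence $S_{ll}=0$ if $\vartheta=\theta$, and $|S_{ll}|\le\nu^{2\vartheta}<b^2$ otherwise. For small $s$, Proposition 1(b) yields $\varrho(s)\le Cs^{\vartheta/(1-\vartheta)}$. □

The exponent $p$ is smallest at $\vartheta=1/\varphi$, where it equals $\varphi$. Thus the exponent in Theorem 1 is sharp, and the method of [9] attains it. For $\beta\le1$, subspace stabilization improves on the exponent $2$ of stabilized SQP exactly when $1/2<\theta<2/3$. Plain stabilization with $\beta=\sqrt5-1$ also attains the barrier.

## 4 Identification of the degeneracy subspace beyond the barrier

A residual rule cannot tell whether a given violation belongs to a constraint with a large or a small gradient. The elimination supplies this information if $h(x)$ is carried along as an extra column. We propose to stop at the first $j$ for which

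$$\|R_j\|\le\tau\Delta_j,\qquad\text{where }\Delta_j=\|g\|+\|W_jh(x)\|, \tag{12}$$

and to take $S=P_j$. Each transformed violation is thus divided by its own pivot. The additional cost is $O(n+l^2)$ operations.

**Proposition 2** *In the region (6), $\Delta_j\le CD$ for all $j\le r$, and $D\le C\Delta_r$. These constants do not depend on $\tau$.*

*Proof* By Lemma 2(d),

$$\|W_jh(x)-W_jAe\|\le C\|e\|^2/s.$$

Together with (9), this gives the first assertion.

Using the right inverse of $W_rA$, choose $e'$ with $W_rAe'=0$ and $\|e-e'\|\le C\|W_rAe\|$. The pivot rows of $E_rA$ annihilate $e'$. Hence $\|Ae'\|\le C\|R_r\|\|e'\|\le C\|e\|^2$, and so $\|\bar Ae'\|\le C\|e\|^2$. By (7),

$$\|(I-\Pi)e\|\le\|e-e'\|+\|\bar Ae'\|/s\le C\|W_rh(x)\|+C\|e\|^2/s.$$

Insert this into the second inequality of (9). The last term is absorbed because $c_0$ is small. □

**Theorem 3** *There is $\tau_0=\tau_0(n,l,M)$ such that the following holds for each fixed $\tau\ge\tau_0$. On any member of $\mathcal F(s)$, a run with $D_0\le cs$ and $\|\lambda^0-\bar\lambda\|\le c$ that uses (12) identifies $j=r$ at every iteration. It converges, and*

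$$D_{k+1}\le CD_k^2/s.$$

*In particular, $\varrho(s)\ge cs$. If $n>l$, no deterministic method of any kind has a convergence radius greater than $s/2$ on $\mathcal F(s)$.*

*Proof* Lemma 2(a) and Proposition 2 give $\|R_r\|\le\tau_0\Delta_r$ for a suitable $\tau_0$. They also give $\tau\Delta_j<s/2\le\|R_j\|$ for $j<r$, provided that $D\le cs$. Thus $j=r$, and Lemma 3 applies with $\sigma=1$ and $\varepsilon=D/s$. Induction proceeds as in Theorem 2.

For the last assertion, take $f(x)=\|z\|^2/2$, $h_1(x)=y_1(y_1-s)$ and $h_i(x)=y_i$ for $i>1$. With $\bar\lambda=0$, both $\bar x=0$ and $\bar x=(s\mathbf e_1,0)$ define members of $\mathcal F(s)$. The run starting at their midpoint cannot converge to both. □

If $M$ is unknown, replace $\tau\Delta_j$ in (12) by $\Delta_j\ln(3+1/\Delta_j)$, understood as $0$ when $\Delta_j=0$. The logarithm exceeds $\tau_0$ once $D\le c$. The threshold stays below $s/2$ once $D\le cs/\ln(3+1/s)$. The same proof then gives $\varrho(s)\ge cs/\ln(3+1/s)$.

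## 5 Sequences of short steps

Proposition 1(a) exploits a nearly singular iteration matrix and the fact that the rule does not see $H$. We now remove both features. In this section the problems belong to $\mathcal F_+(s)$. An *extended residual rule* is a symmetric positive semidefinite matrix function of $A$, $g$, $\|h(x)\|$ and $H$.

For $N\ge1$, let $\varrho_N(s)$ be the supremum of those $\rho$ for which every run on a member of $\mathcal F_+(s)$ with

$$D_0\le\rho,\qquad\|\lambda^0-\bar\lambda\|\le\rho/s \tag{13}$$

is successful and satisfies $\min_{k\le N}D_k\le D_0/2$. Note that this radius refers to the weighted error.

Let $\theta_N\in(1/2,1)$ solve $\theta+\theta^2+\dots+\theta^{N+1}=1$, and put $p_N=\theta_N/(1-\theta_N)$. Then

$$p_1=\varphi,\qquad p_2\approx1.191,\qquad p_3\approx1.078,\qquad p_N\downarrow1.$$

Below we write $\theta=\theta_N$ and $p=p_N$, so that $\theta+\dots+\theta^N=1/p$. Constants may now depend on $N$.

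**Proposition 3** *Let $n>l\ge2N+1$, $T=2N(l+1)$ and $K=8T(l+1)$. Suppose that, for all small $s$, an extended residual rule is successful on $\mathcal F_+(s)$ from every start satisfying (13) with $\rho=Ks^p$.*

*Then for each small $s$ there are a strongly convex quadratic program in $\mathcal F_+(s)$ and such a start for which $D_k>D_0/2$ for all $k\le N$. Ordinary SQP solves this program in one step.*

*Proof* Put $\delta=s^p$ and $b_0=1$. For $k=1,\dots,N$ define

$$a_k=(b_{k-1}\delta)^{1-\theta},\qquad b_k=(b_{k-1}\delta)^\theta.$$

Then $a_kb_k=b_{k-1}\delta$, $b_k=a_k^p$ and $b_k\ge b_N=s$. The inequality $b_{k-1}\ge s$ is equivalent to $a_k\le b_{k-1}$. Moreover, $a_k\to0$ and $b_k/a_k\to0$ as $s\to0$. We may therefore take

$$\Lambda=\operatorname{diag}(1,\dots,1,a_1,b_1,\dots,a_N,b_N).$$

We first show that success on degenerate problems forces strong stabilization. Fix $k\in\{1,\dots,N\}$, let $d=Tb_k$, and let $2a_kd\le\nu\le d$. Let $S$ be the matrix chosen when $A=(\Lambda\ \ 0)$, $g=0$, $\|h(x)\|=\nu$ and $H=I$. We claim that $Y=(\Lambda^2+S)^{-1}$ satisfies

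$$Y_{jj}\le1/d^2\quad\text{whenever }\alpha_j\le b_k. \tag{14}$$

Take the degenerate test problem with $G=I$, with $m$ the position of $a_k$, and with the given $j$ and $d$. Since $d\le a_k$ for small $s$, we can choose $v_1\ge0$ so that $\|v\|=\nu$. Then $\|\bar y\|\le\sqrt2\,d$. At the start $(0,0)$,

$$D=2\|\bar y\|\le Ka_k^p,\qquad\|\bar\lambda\|\le\|\bar y\|/a_k\le Ka_k^{p-1}.$$

By (4), $\eta=Yv$ and $y^1=-\Lambda\eta$. If (14) fails, the values of $\eta_j$ for the two signs of $v_j=\pm d^2$ differ by more than $2$. For one sign, therefore, $|\eta_j|>1$ and $y^1_j\ne0=\bar y_j$. Lemma 1 produces an unsuccessful run on a member of $\mathcal F_+(a_k)$, contrary to the hypothesis. This proves (14).

Now take the regular problem with $G=I$ and $v=0$, and start from

$$y^0=4T\delta\,(1,\dots,1,l),\qquad z^0=0,\qquad\lambda^0=-\Lambda^{-1}y^0.$$

Since $\|y^0\|\le4T(l+1)\delta$, this start satisfies (13) with $\rho=K\delta$. All iterates have $g=0$, so $D_k=2\|y^k\|$. By (2),

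$$y^{k+1}=(I-Z_k)y^k,\qquad Z_k=\Lambda(\Lambda^2+S_k)^{-1}\Lambda,\qquad0\preceq Z_k\preceq I.$$

In particular, $\|y^k\|\le\|y^0\|$. We prove by induction on $k\le N$ that

$$|y^k_j-y^0_j|\le k\|y^0\|/T\le2T\delta\quad\text{whenever }\alpha_j\le b_k. \tag{15}$$

The case $k=0$ is trivial. Suppose that (15) holds for $k-1$. A coordinate of $y^{k-1}$ with $\alpha_j=b_{k-1}$ is then at least $2T\delta$. Consequently, $\nu=\|\Lambda y^{k-1}\|$ satisfies

$$2a_kTb_k=2Tb_{k-1}\delta\le\nu\le K\delta\le Tb_k$$

for small $s$. By (14), $(Z_{k-1})_{jj}\le1/T^2$ whenever $\alpha_j\le b_k$. Since $Z_{k-1}^2\preceq Z_{k-1}$, these coordinates change by at most $\|y^0\|/T$ in the next step. This proves (15).

Taking $j=l$ gives $y^k_l\ge(4l-2)T\delta>\|y^0\|/2$ for all $k\le N$. Finally, $S=0$ gives $Z_0=I$, so ordinary SQP needs one step. □

**Proposition 4** *Let $S=P_j$ be returned for the threshold $t=\|h(x)\|^\theta+\tau\|g\|$, where $\tau$ is sufficiently large in terms of $n,l,M$. Then $\varrho_N(s)\ge cs^p$.*

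*Proof* Put $\delta=\kappa s^p$ with $\kappa$ small, and let (13) hold with $\rho=\delta$. Consider a point of (6) with $0<D\le C\delta$. For small $c_0$ we have $H\succeq I/(2M)$ there.

By (9), either $D\le C\|g\|$ or $\|h(x)\|\ge csD$. In the second case $D\le C\kappa^{1-\theta}\|h(x)\|^\theta$, because $p(1-\theta)=\theta$. In both cases $\|R_r\|\le t$, so $j\le r$.

With $u=e+\xi$, system (2) becomes

$$Hu+A^{\mathrm T}\eta=He-g,\qquad Au-P_j\eta=Ae-h(x).$$

The right-hand sides have norms at most $CD$ and $CD^2$, respectively. Put $X=\|u\|+\|P_j\eta\|$. Since $\ker P_j\subset\ker P_r$, Lemma 2(c) and the first equation give $\|\eta\|\le C(D+X)/s$. Multiply the equations by $u$ and $\eta$ and subtract. Using $D\le s$, we get

$$cX^2\le\langle Hu,u\rangle+\|P_j\eta\|^2\le CD(D+X).$$

Hence $X\le CD$. With zero right-hand sides, the same calculation shows that the system is nonsingular.

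We also have $h(x^+)=P_j\eta+O(D^2)=P_jAu+O(D^2)$ and $\|A^{\mathrm T}\eta\|\le CD$. Therefore

$$D^+\le CD,\qquad\|\eta\|\le CD/s,\qquad\|h(x^+)\|\le C(\|R_j\|+D)D. \tag{16}$$

For small $\kappa$, the first $N$ steps thus remain in (6), with $D_k\le CD_0$.

Suppose that $j<r$ at one of these iterates. Then $s/2\le\|R_j\|\le\|h(x)\|^\theta+C\delta$. It follows that $\|h(x)\|^\theta\ge s/4$, and (16) gives $\|h(x^+)\|\le C\delta\|h(x)\|^\theta$. If this happened at all of $x^0,\dots,x^{N-1}$, then $\|h(x^0)\|\le C\delta$ would imply

$$s/4\le\|h(x^{N-1})\|^\theta\le C\delta^{\theta+\dots+\theta^N}=C\kappa^{1/p}s,$$

which is false for small $\kappa$.

So, unless a solution has already been reached, $j=r$ at some iterate $k\le N-1$. Lemma 3 gives $D_{k+1}\le CD_k^2/s\le D_0/2$, and (16) gives $\|h(x^{k+1})\|\le CD_k^2$. Since $2\theta>1$, the next threshold is at most $CD_k<s/2$, and $j=r$ again. The same holds at all later iterates, and the run converges as in Theorem 3. □

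Propositions 3 and 4 together give the exact exponents.

**Theorem 4** *Let $n>l\ge2N+1$. Every extended residual rule satisfies*

$$\liminf_{s\to0}\frac{\varrho_N(s)}{s^{p_N}}\le16N(l+1)^2,$$

*and the rule of Proposition 4 satisfies $\varrho_N(s)\ge cs^{p_N}$ for all $s\in(0,1]$.*

By comparison, Theorem 3 shows that the test (12) achieves $\varrho_1(s)\ge cs$.

## 6 Concluding remarks

Subspace stabilization can enlarge the guaranteed convergence ball of stabilized SQP, but only as far as the order $s^\varphi$ while the choice of $S$ rests on the Jacobian, the gradient of the Lagrangian, and the norm of the constraint violation. With a positive definite Hessian one can go farther, at the price of initial steps that fail to halve the weighted error. Carrying the constraint values through the elimination removes both limitations at little cost.

We have not optimized the constants, and those coming from the elimination may grow exponentially with the number of constraints. The behavior from typical starting points, and the performance of the test (12) inside a globalized algorithm, remain to be studied.
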